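# Sharp Complexity Thresholds for Clustering with Moving Window Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering algorithms built on a kernel density estimator usually replace its level sets by neighborhood graphs. We ask how accurately the split levels of the estimator itself can be computed when the dimension is part of the input. For the moving window of the $\ell_1$-norm we give a complete answer. With levels measured as fractions of the sample, distinguishing a split level of at least $\rho$ from one below $s$ is in P if $s\le 2\rho-1$, NP-complete if $2\rho-1<s\le\rho^2$, and PSPACE-complete if $s>\rho^2$. For the Euclidean window and $s>1/2$ we obtain the same classification outside a strip of width $(1-\rho)^2$. In contrast, the Euclidean problem can be solved in polynomial time once a horizontal error of any fixed fraction of the bandwidth is accepted.

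**MSC Subject Classification:** Primary 62H30; Secondary 62G07, 68Q17

## 1 Introduction

In density-based clustering, as proposed by Hartigan [10], two points belong to the same cluster at a given level if they lie in the same connected component of the corresponding level set. Varying the level produces the cluster tree. This tree is determined by the levels at which pairs of points separate [7], and the estimation of these levels has been studied extensively, see e.g. [4, 24, 25, 27].

Steinwart, Sriperumbudur and Thomann [25] estimate all splits by a generic algorithm that receives a family of level set estimates. The obvious input would be the level sets of a kernel density estimator (KDE). They regard this plug-in choice as statistically sound but computationally intractable, pointing to the intersections of balls that occur for the moving window kernel. They therefore use tubes around selected samples, which have both a vertical and a horizontal uncertainty. A similar choice is made in [27], while [26] only inspects the KDE along segments between samples.

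None of these papers proves intractability, and an exact hardness result would say little, since every KDE carries a vertical error anyway. The relevant question seems not to have been asked: *how much vertical uncertainty has to be accepted before the split levels of a moving window estimator become computable?* We answer it as follows.

i) For every norm, two points that are connected at level $\rho$ are joined by a segment at level $2\rho-1$ and by a short polygon at level $\rho^2$.

ii) For the $\ell_1$-norm these two levels are exactly the boundaries between P, NP and PSPACE. Hence, unless P = NP, no efficient algorithm has a better worst-case guarantee than the straight segment.

iii) For the Euclidean norm the first boundary is exact for $\rho\ge3/4$, and the second is exact up to $(1-\rho)^2$. Moreover, it is PSPACE-hard to decide whether the algorithm of [25], applied to the connected components of the plug-in level sets, reports a split at all.

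iv) Horizontal uncertainty behaves differently. For radial Euclidean kernels with bounded support, the estimator of [25] is the first member of a sequence of polynomial-time methods whose horizontal error tends to zero.

Section 2 defines the computational problem. Section 3 contains i) to iii), and Section 4 contains iv). Earlier work is discussed in Section 5, and Section 6 collects the proofs.

## 2 Preliminaries

Let $B(x,\delta)$ denote the closed ball of a norm $\|\cdot\|$ on $\mathbb R^d$. As in [25], we write $A^{+\sigma}:=\{x:d(x,A)\le\sigma\}$ and $A^{-\sigma}:=\mathbb R^d\setminus(\mathbb R^d\setminus A)^{+\sigma}$. For a data set $D=(x_1,\dots,x_n)$, in which repetitions are allowed, and a bandwidth $\delta>0$, we define
$$I(x):=\{i:\|x-x_i\|\le\delta\},\qquad f_D(x):=|I(x)|/n,\qquad L_\rho:=\{f_D\ge\rho\}.$$
Thus $f_D$ is the moving window estimator multiplied by the volume of the window, and the $L_\rho$ are the plug-in level sets.

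For $\rho>0$, the set $L_\rho$ is the union of the compact convex sets $C_J:=\bigcap_{i\in J}B(x_i,\delta)$ with $|J|\ge\rho n$. Its components are therefore path connected. The *split level* of two points $a,b$, called merge height in [7], is
$$\rho_D(a,b):=\max\{\rho\ge0: a\text{ and }b\text{ lie in the same component of }L_\rho\}.$$

**Definition 2.1.** Fix $p\in\{1,2\}$ and rational numbers $0<s\le\rho\le1$. An input of $\mathrm{Split}_p(\rho,s)$ consists of a rational data set $D$ of any dimension, a rational $\delta$, and two samples $a,b$ of $D$. With respect to the $\ell_p$-norm, the input has to be accepted if $\rho_D(a,b)\ge\rho$ and rejected if $\rho_D(a,b)<s$.

Either answer is allowed in between, so $\rho-s$ is the admitted vertical uncertainty. Such a problem belongs to a complexity class if some language of that class separates the two cases. Completeness refers to deterministic polynomial-time many-one reductions.

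## 3 Split Levels under Vertical Uncertainty

We begin with the geometric fact behind both thresholds. An *$s$-polygon with $m$ segments* is a sequence $z_0,\dots,z_m$ with $|I(z_{j-1})\cap I(z_j)|\ge sn$ for all $j$. Since balls are convex, all segments $[z_{j-1},z_j]$ then lie in $L_s$.

**Theorem 3.1.** *Consider any norm, and let $\rho_D(a,b)\ge\rho>0$. Then $a$ and $b$ are joined by*

i) *a $(2\rho-1)$-polygon with one segment,*

ii) *a $\rho^2$-polygon with fewer than $2n$ segments,*

iii) *an $s$-polygon with at most $1+\frac1{2(\rho^2-s)}$ segments, for every $s<\rho^2$.*

Our main result shows that nothing better is available for the $\ell_1$-norm. It covers every pair $(\rho,s)$, including the boundary cases.

**Theorem 3.2.** *The problem $\mathrm{Split}_1(\rho,s)$ is*

i) *in* P *if $s\le2\rho-1$,*

ii) NP-*complete if $2\rho-1<s\le\rho^2$,*

iii) PSPACE-*complete if $s>\rho^2$.*

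In particular, unless NP = PSPACE, no polynomial bound on the number of segments holds at any fixed level above $\rho^2$. The theorem also determines the optimal additive errors.

**Corollary 3.3.** *For the $\ell_1$-norm the following statements are true.*

i) *Split levels can be computed with error $1/4$ in polynomial time, and every smaller constant error is* NP-*hard.*

ii) *They can be computed with error $1/8$ in polynomial time with an* NP *oracle, and every smaller constant error is* PSPACE-*hard.*

We turn to the Euclidean window, which is used in the experiments of [25].

**Theorem 3.4.** *The problem $\mathrm{Split}_2(\rho,s)$ is*

i) *in* P *if $s\le 2\rho-1$,*

ii) NP-*hard if $s>\max\{1/2,\,2\rho-1\}$, and in* NP *if $s\le\rho^2$,*

iii) PSPACE-*complete if $s>\rho^2+(1-\rho)^2$.*

This classification is not complete. We do not locate the transition from NP to PSPACE inside the strip $\rho^2<s\le\rho^2+(1-\rho)^2$, and we do not classify the range $s\le1/2$. However, the strip is of second order for $\rho\to1$. We thus obtain a sharp result for $1-\rho_D(a,b)$, the fraction of the data that a window must miss somewhere on its way from $a$ to $b$.

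**Corollary 3.5.** *For the Euclidean norm, $1-\rho_D(a,b)$ can be approximated within the factor $2$ by evaluating $f_D$ at $a$ and $b$. Every smaller constant factor is* PSPACE-*hard.*

These results concern growing dimensions, where the natural statistical target is the smoothed density for a fixed bandwidth, see [22]. This target is easy to estimate. Indeed, Euclidean balls have VC dimension $d+1$, so $O(d/\epsilon^2)$ samples determine $x\mapsto P(B(x,\delta))$, and hence all its split levels, up to $\epsilon$ with high probability. Now let $P$ be the empirical measure of a hard instance with $\rho=3/4$. Then Theorem 3.4 shows that a polynomial-time estimator with a constant error below $1/16$ would imply PSPACE = BPP.

Our last result in this section concerns Algorithm 1 of [25]. We take the start level $0$ and ordinary connected components, which corresponds to letting its parameter $\tau$ tend to zero. Given a step size $\varepsilon$, let $M(r)$ be the number of components of $L_r$ that meet $L_{r+2\varepsilon}$. The algorithm finds the first $r\in\{0,\varepsilon,2\varepsilon,\dots\}$ with $M(r)\ne1$. It reports a split if $M(r+3\varepsilon)>1$, and a single cluster otherwise.

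**Theorem 3.6.** *There is an absolute constant $\varepsilon>0$ for which it is* PSPACE-*hard to decide whether this algorithm reports a split for a given Euclidean moving window estimator.*

## 4 Split Levels under Horizontal Uncertainty

In this section the norm is Euclidean, and more generally $f_D(x):=\frac1n\sum_ik(\|x-x_i\|_2/\delta)$, where $k\ge0$ is non-increasing and vanishes on $(1,\infty)$. This includes the moving window and the Epanechnikov kernel. Let $D_t$ be the set of all averages of $t$ samples, with repetitions allowed, and define
$$L^{(t)}_\rho:=\{y\in D_t:f_D(y)\ge\rho\}^{+\sigma}.$$
For $t=1$ this is the level set estimator of [25].

**Theorem 4.1.** *Let $\rho>0$, $0<\sigma\le\delta$, and $t\ge9\delta^2/\sigma^2$. Then $L_\rho^{(t)}\subset L_\rho^{+\sigma}$, and any two samples that are connected in $L_\rho^{-\sigma}$ are connected in $L^{(t)}_\rho$.*

The components of $L^{(t)}_\rho$ are those of a neighborhood graph with at most $n^t$ vertices. For every fixed ratio $\sigma/\delta$ they are therefore found in time polynomial in $n$ and $d$, and no vertical error occurs. So for the Euclidean window an arbitrarily small relative horizontal uncertainty removes the hardness, while a vertical uncertainty of constant size does not.

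## 5 Comparisons

Earlier complexity results for KDEs mainly concern the highest peak. Approximating the densest ball within some constant is NP-hard [3], see also [18], and quasi-polynomial algorithms for smooth kernels are given in [17, 18]. Since a peak is certified by one point, these problems do not lead beyond NP. Connectivity of general semi-algebraic sets has long been known to be PSPACE-hard [21], and [19] studies exact clustering questions for polynomial densities. These results allow no constant vertical uncertainty.

The closest results come from combinatorial reconfiguration. For the supremum norm, windows have a common point if and only if they intersect pairwise, and every graph occurs as their intersection graph. Split levels for this norm thus encode clique reconfiguration, so their PSPACE-hardness, even for approximations, is implicit in [11, 13]. Furthermore, the approximation factor $2$ of [13] for set cover reconfiguration is optimal, in the sense of NP-hardness by [14] and of PSPACE-hardness by [12]. None of these results gives the thresholds of Theorem 3.2.

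Our PSPACE reduction starts from the theorem of Hirahara and Ohsaka [11], obtained independently in [14]. It borrows from [12] the lists of partial views and the contrast between lists of size one and two. The main additional difficulty is that a KDE has no hard constraints. Any window may be left, and enforcing a constraint by many samples would destroy the constants. We therefore combine all constraints into tests that are single halfspaces on a cube, and then realize these halfspaces by $\ell_1$-balls.

Several other ingredients are adapted from known ideas. Biased random sets of labels are familiar from [6]. Replacing an equation by two halfspaces is standard in hardness proofs for learning [8, 9], and combining equations through polynomial evaluations goes back at least to [1]. The counting step in Theorem 3.1 is that of the Johnson bound for codes, and we claim no priority for the general idea that short witnesses limit PSPACE-hardness. Finally, Theorem 4.1 uses Maurey's sampling argument [20] and resembles the margin algorithms of [3], which change the radius of the window and only seek the peak.

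## 6 Proofs

### 6.1 Proofs of the Upper Bounds in Section 3

We call a finite sequence of sets *nested* if, of any two consecutive members, one contains the other.

**Lemma 6.1.** *Let $(F_v)_{v\in V}$ be finitely many closed subsets of $\mathbb R^d$, and let $Y(x):=\{v:x\in F_v\}$. Then every path from $a$ to $b$ contains points $a=z_0,\dots,z_m=b$ for which $Y(z_0),\dots,Y(z_m)$ is nested.*

**Proof of Lemma 6.1:** Every $x$ has a neighborhood on which $Y(\cdot)\subset Y(x)$. Hence the set of points reachable from $a$ by such a sequence is both open and closed in the path. ∎

**Proof of Theorem 3.1:** Part i) follows from $|I(a)|,|I(b)|\ge\rho n$.

Now let $s\le\rho^2$. By Lemma 6.1 there is a $\rho$-polygon from $a$ to $b$. Hence we can choose a shortest $s$-polygon $z_0,\dots,z_m$ from $a$ to $b$ among those whose vertices lie in $L_\rho$. Minimality gives $|I(z_i)\cap I(z_j)|<sn$ whenever $|i-j|\ge2$. Consider the $r:=\lfloor m/2\rfloor+1$ vectors
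$$u_j:=\mathbf 1_{I(z_{2j})}-f_D(z_{2j})\mathbf 1\in\mathbb R^n$$
with the inner product $\langle u,u'\rangle:=\frac1n\sum_l u(l)u'(l)$. They satisfy $\langle u_j,u_j\rangle\le1/4$ and $\langle u_i,u_j\rangle<s-\rho^2\le0$ for $i\ne j$.

The $u_j$ lie in a space of dimension $n-1$, which contains at most $n$ vectors with pairwise negative inner products. Thus $r\le n$, and ii) follows. Moreover,
$$0\le\Big\langle\sum_ju_j,\sum_ju_j\Big\rangle\le\frac r4-r(r-1)(\rho^2-s).$$
Together with $m\le2(r-1)+1$ this gives iii). ∎

**Lemma 6.2.** *For $p\in\{1,2\}$, the problem $\mathrm{Split}_p(\rho,s)$ is in* PSPACE. *It is in* NP *if $s\le\rho^2$, and in* P *if $s\le2\rho-1$.*

**Proof of Lemma 6.2:** Whether $C_J\neq\emptyset$ is decidable in polynomial time. For $p=1$ this is a linear program. For $p=2$ we minimize $\|x\|_2^2+t$ subject to $\|x_i\|_2^2-2\langle x_i,x\rangle\le t$ for all $i\in J$. This is a convex quadratic program [15], and we compare its value with $\delta^2$.

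Call $J_1,\dots,J_m$ an *$s$-chain* if $a\in C_{J_1}$, $b\in C_{J_m}$, and both $|J_j|\ge sn$ and $C_{J_j\cup J_{j+1}}\ne\emptyset$ hold for all $j$. Such a chain exists if and only if $\rho_D(a,b)\ge s$. It can be guessed one member at a time, so Savitch's theorem [23] gives membership in PSPACE.

An $s$-polygon yields the chain $J_j:=I(z_{j-1})\cap I(z_j)$. For $s\le\rho^2$, Theorem 3.1 thus provides a certificate with fewer than $2n$ members. For $s\le2\rho-1$ we accept if and only if $\min\{f_D(a),f_D(b)\}\ge\rho$, in which case $[a,b]\subset L_s$. ∎

### 6.2 Test Systems

All our lower bounds pass through the following combinatorial problem.

**Definition 6.3.** A *test system* consists of a finite set $V$, two subsets $Y_a,Y_b$, and a list of *tests* $(S,T)$ with $\emptyset\ne S\subset V$ and $T\subset V$. A set $Y\subset V$ *passes* $(S,T)$ if $Y\cap S\ne\emptyset$ and $Y\cap T=\emptyset$. It *passes exactly* if, in addition, $|Y\cap S|=1$. We write $\mathrm{val}(Y)$ for the fraction of tests that $Y$ passes. The system is

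i) *$\rho$-open* if there is a sequence $Y_a=Y_0,\dots,Y_m=Y_b$, $m\ge1$, such that for each $j$ at least a fraction $\rho$ of the tests is passed exactly by both $Y_{j-1}$ and $Y_j$;

ii) *$s$-blocked* if every nested sequence from $Y_a$ to $Y_b$ contains a $Y$ with $\mathrm{val}(Y)<s$.

We need two known results. The first follows from the PCP theorem [2] and parallel repetition [16], and the second is [11, Theorem 1.5].

**Theorem 6.4.** *For each $\beta>0$ there is a finite alphabet $\Sigma$ for which the following problem is* NP-*hard. Given a loopless graph with a relation $R_e\subset\Sigma^2$ on each edge $e$, decide whether some labeling of the vertices satisfies all edges or every labeling satisfies at most a fraction $\beta$ of them.*

**Theorem 6.5.** *Every language in* PSPACE *has a polynomial-time verifier that uses logarithmically many random bits and non-adaptively reads a constant number of positions of a binary proof, together with polynomial-time computable proofs $\pi_a,\pi_b$, such that the following holds.*

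i) *For inputs in the language, $\pi_a$ can be turned into $\pi_b$ by single bit flips so that all proofs on the way are accepted with probability $1$.*

ii) *For other inputs, every such sequence contains a proof that is accepted with probability less than $1/2$.*

**Proposition 6.6.** *Let $0<s\le\rho<1$. Distinguishing $\rho$-open from $s$-blocked systems is* NP-*hard if $s>2\rho-1$, and* PSPACE-*hard if $s>\rho^2$.*

**Proof of Proposition 6.6:** In both constructions, elements of $V$ assign labels from a fixed alphabet $\Sigma$ to certain indices. We write $\Lambda_j(Y)$ for the *list* of all labels that elements of $Y$ assign to the index $j$. Moreover, $T(j,A)$ denotes the set of elements that assign to $j$ a label outside $A$. Thus $Y\cap T(j,A)=\emptyset$ if and only if $\Lambda_j(Y)\subset A$.

For rational $\theta\in(0,1)$, a *$\theta$-random* set $A\subset\Sigma$ contains each label independently with probability $\theta$, so that
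$$\Pr\big(Y\cap T(j,A)=\emptyset\big)=\theta^{|\Lambda_j(Y)|}.\tag{1}$$
Each random test below arises from a uniform choice among polynomially many outcomes. Listing these outcomes defines the system.

*NP-hardness.* Given $\epsilon>0$, we choose $\theta$ with $\theta^2/2\ge1/2-\epsilon$, and then $h$ and $\beta$ with $\theta^h+h^2\beta<\epsilon$. For an instance of Theorem 6.4, let $V_e:=\{e\}\times R_e$, whose elements label the two ends of $e$. Let $V$ consist of all $V_e$ and two further elements $v_a,v_b$, and put $Y_a:=\{v_a\}$ and $Y_b:=\{v_b\}$.

To draw a test, we independently pick an edge $e=(j,j')$, two $\theta$-random sets $A,A'$, and an ordering $(v,v')$ of $v_a,v_b$. We then set
$$S:=\{v\}\cup V_e,\qquad T:=\{v'\}\cup T(j,A)\cup T(j',A').$$
A labeling that satisfies all edges selects one element from each $V_e$. If $Y^*$ is the set of these elements, then the sequence $Y_a,Y^*,Y_b$ shows that the system is $\theta^2/2$-open.

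Now suppose that no labeling satisfies more than a fraction $\beta$ of the edges. Every nested sequence from $Y_a$ to $Y_b$ has a member $Y$ that contains both or neither of $v_a,v_b$. If it contains both, then $\mathrm{val}(Y)=0$. If it contains neither, it can only pass tests with $Y\cap V_e\neq\emptyset$. Call such an edge short if both of its lists have size at most $h$. Labels drawn at random from the lists satisfy each short edge with probability at least $h^{-2}$, so the fraction of short edges is at most $h^2\beta$. By (1) we obtain $\mathrm{val}(Y)\le h^2\beta+\theta^h$. Hence the system is $\epsilon$-blocked.

Finally, pick a rational $\lambda$ with $\max\{0,2\rho-1\}<\lambda<s$. We add a new element $v_0$ to $V$, $Y_a$ and $Y_b$, and let the test $(\{v_0\},\emptyset)$ make up a fraction $\lambda$ of all tests. The two cases become $(\frac{1+\lambda}2-\epsilon)$-open and $(\lambda+\epsilon)$-blocked, which suffices for small $\epsilon$.

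*PSPACE-hardness: construction.* We fix a rational $\theta\in(\rho,\sqrt s)$ and an $\epsilon>0$ with $\theta-\epsilon\ge\rho$ and $\theta^2+\epsilon\le s$. By a constant number of independent repetitions, we replace the bound $1/2$ in Theorem 6.5 by $\epsilon/2$. Let $j=1,\dots,m$ index the random strings, where we may assume $m\ge1/\epsilon$, and let each of them make $q$ queries. We may also assume that $\pi_a$ and $\pi_b$ are always accepted, since otherwise the input is not in the language and we output a fixed blocked system. We put $\gamma:=(\epsilon/(8q))^2$ and choose a constant $t$ with $(1-\gamma)^t<\epsilon$.

A *view* of $j$ is a partial assignment to the positions read by $j$ such that $j$ accepts every proof extending it. Views are our labels, written as words in $\Sigma:=\{0,1,*\}^q$.

An *occurrence* of a position $i$ is a pair $(j,l)$ such that the $l$-th query of $j$ reads $i$. To draw a *link*, we choose $(j,l)$ and $r\in\{1,\dots,mq\}$ uniformly, and let $(j',l')$ be the $r$-th occurrence of the same position, counted cyclically. If this position has $\nu$ occurrences, then each is selected as $(j',l')$ with probability at least $1/(2\nu)$. Views of $j$ and $j'$ *conflict* on the link if they give opposite bits to its position.

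A *group* $g$ is a $t$-tuple of independent links. Let $V_g$ be the set of pairs $(g,w)$, where $w$ assigns a view to each index appearing in $g$ without a conflict on any link of $g$. We define $V:=\bigcup_gV_g$. A random test is
$$S:=V_g,\qquad T:=T(j,A),$$
where the group $g$, the uniform index $j$, and the $\theta$-random set $A$ are independent.

A *state* is a family of views, one for each index, that are all extended by one proof. It selects exactly one element from each $V_g$, and we identify it with the set of these elements. We let $Y_a$ and $Y_b$ be the states formed by the complete views of $\pi_a$ and $\pi_b$.

*Inputs in the language.* Consider one bit flip between two proofs that are always accepted. In the views that contain this bit, we first replace it by $*$, one index at a time. We then insert the new bit in the same manner. All intermediate families are states, and consecutive states differ at a single index. Both pass exactly every test whose index $j$ is a different one and whose set $A$ contains their common view of $j$. These tests form a fraction $(1-1/m)\theta\ge\rho$, so the system is $\rho$-open.

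*Other inputs.* Let $Y$ satisfy $\mathrm{val}(Y)\ge\theta^2+\epsilon$. We will decode a proof from $Y$. Call a link *bad* if $\Lambda_j(Y)\times\Lambda_{j'}(Y)$ contains no pair without conflict on it, and let $\gamma_Y$ be the probability of a bad link. If $Y$ meets $V_g$, then no link of $g$ is bad. Hence (1) gives
$$\theta^2+\epsilon\le(1-\gamma_Y)^t\cdot\frac1m\sum_{j=1}^m\theta^{|\Lambda_j(Y)|}.\tag{2}$$
The choice of $t$ implies $\gamma_Y\le\gamma$. Every link that starts at an index with an empty list is bad, so at most $\gamma m$ lists are empty. Let $U(Y)$ be the set of indices whose list has exactly one element. Since longer lists contribute at most $\theta^2$ each, (2) yields $|U(Y)|\ge(\epsilon-\gamma)m$.

For a position $i$ and a bit $c$, let $\alpha_i^c$ be the fraction of occurrences $(j,l)$ of $i$ for which $j\in U(Y)$ and the unique view of $j$ gives $i$ the value $c$. A link between two such occurrences with opposite values is bad. If $i$ is the position of a uniformly chosen occurrence, we thus find $\mathbb E\,\alpha_i^0\alpha_i^1\le\gamma$, and therefore
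$$\mathbb E\min\{\alpha^0_i,\alpha_i^1\}\le\sqrt\gamma .$$
Let $\pi(Y)$ be any proof that gives each $i$ a bit maximizing $\alpha^c_i$. At most $\sqrt\gamma\, mq$ occurrences disagree with it. Hence $\pi(Y)$ extends the views of all but $q\sqrt\gamma\,m$ indices in $U(Y)$. For $Y_a$ and $Y_b$ we may choose $\pi_a$ and $\pi_b$.

Now let $Y\subset Y'$ both have value at least $\theta^2+\epsilon$. An index in $U(Y')$ either has an empty list for $Y$, or lies in $U(Y)$ with the same view. Consequently, at least
$$\big(\epsilon-2\gamma-2q\sqrt\gamma\big)\,m\ge\epsilon m/2$$
indices have a view that is extended by both $\pi(Y)$ and $\pi(Y')$. If we flip the bits in which these two proofs differ one by one, all these indices accept throughout.

A nested sequence from $Y_a$ to $Y_b$ with all values at least $s$ would therefore turn $\pi_a$ into $\pi_b$ while keeping the acceptance probability at least $\epsilon/2$. This is impossible, so the system is $s$-blocked. ∎

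### 6.3 Proofs of the Lower Bounds in Section 3

Throughout this subsection, a test system has the ground set $V=\{1,\dots,N\}$ and the tests $(S_i,T_i)$. For $y\in\mathbb R^N$ we write
$$Y(y):=\{v:y_v\ge1/(4N)\}.$$

**Lemma 6.7.** *Fix $\epsilon\in(0,1)$. From a test system one can compute in polynomial time $D$, $\delta$, and points $a,b$ such that, for the $\ell_1$-norm, $\rho_D(a,b)\ge\rho-\epsilon$ if the system is $\rho$-open, and $\rho_D(a,b)<s+2\epsilon$ if it is $s$-blocked.*

**Proof of Lemma 6.7:** Let $W$ be the least power of two with $W\ge8N^2$, and define
$$\ell_i(y):=\sum_{v\in S_i}y_v-W\sum_{v\in T_i}y_v=:\sum_vc_{iv}y_v,\qquad y\in[0,1]^N.$$
The $c_{iv}$ are integers with $|c_{iv}|\le W$. If $Y$ passes test $i$, then $\ell_i(\mathbf 1_Y)\ge1$. Conversely, $\ell_i(y)\ge1/4$ implies that $Y(y)$ passes test $i$, because then $\sum_{v\in S_i}y_v\ge1/4$ and $\sum_{v\in T_i}y_v\le N/W\le1/(8N)$.

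Next we replace each coordinate by $H:=\lceil16W^2N/\epsilon\rceil$ copies. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{2W,NH\}$ elements. We fix distinct $\xi_{vh}\in\mathbb F$ for $v\le N$, $h\le H$, and sets $E_{iv}\subset\mathbb F$ of relative size $(W+c_{iv})/(2W)$. For $\omega\in\mathbb F^2$, let $p^{i\omega}\in\{0,1\}^{NH}$ have the entry $1$ at $(v,h)$ if and only if $\omega_1+\omega_2\xi_{vh}\in E_{iv}$. For uniform $\omega$ these entries are pairwise independent.

For $x\in[0,1]^{NH}$ we put $\bar x_v:=\frac1H\sum_hx_{vh}$ and
$$Z_{i\omega}(x):=\frac WH\sum_{v,h}\big(2p^{i\omega}_{vh}-1\big)x_{vh}.$$
As a function of $\omega$, this has mean $\ell_i(\bar x)$ and variance at most $W^2N/H$. Chebyshev's inequality gives
$$\Pr{}_\omega\big(|Z_{i\omega}(x)-\ell_i(\bar x)|>1/4\big)\le\epsilon.\tag{3}$$

Let $\delta:=NH$. The data set has one sample for each pair $(i,\omega)$, so that $n\ge1/\epsilon$. Each sample also receives a private coordinate:
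$$x_{i\omega}:=\big(p^{i\omega},\,r_{i\omega}e_{i\omega}\big)\in\mathbb R^{NH}\times\mathbb R^n,\qquad r_{i\omega}:=\delta-\|p^{i\omega}\|_1+\frac H{2W}>0.$$
On the cube we have $\|x-p^{i\omega}\|_1=\|p^{i\omega}\|_1-\frac HWZ_{i\omega}(x)$. Hence $(x,0)\in B(x_{i\omega},\delta)$ if and only if $Z_{i\omega}(x)\ge1/2$.

For $Y\subset V$, let $x^Y$ consist of $H$ copies of $\mathbf 1_Y$, and put $a:=(x^{Y_a},0)$ and $b:=(x^{Y_b},0)$. If both $Y$ and $Y'$ pass test $i$, then $\ell_i(\bar x)\ge1$ on the segment $[x^Y,x^{Y'}]$. By (3), a $\rho$-open system therefore has $\rho_D(a,b)\ge\rho-\epsilon$.

Now consider an arbitrary point $(x,z)$, and let $\hat x$ arise from $x$ by clipping all coordinates to $[0,1]$. Clipping does not increase the distance to any $p^{i\omega}$. Moreover,
$$\|z-r_{i\omega}e_{i\omega}\|_1\ge r_{i\omega}+\|z\|_1-2|z_{i\omega}|,$$
and the right-hand side is less than $r_{i\omega}$ for at most one sample. With $y$ denoting the vector of averages of $\hat x$, (3) thus gives
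$$f_D(x,z)\le f_D(\hat x,0)+1/n\le\mathrm{val}(Y(y))+2\epsilon.$$
Since $y$ depends continuously on $(x,z)$, Lemma 6.1 turns any path from $a$ to $b$ in $L_{s+2\epsilon}$ into a nested sequence from $Y_a$ to $Y_b$ with values at least $s$. An $s$-blocked system has no such sequence. ∎

For the Euclidean norm we imitate halfspaces by large balls.

**Lemma 6.8.** *Given non-constant rational affine functions $g_1,\dots,g_n$ and rational $R,\zeta>0$, one can compute in polynomial time rational $\delta$ and $x_1,\dots,x_n$ such that the Euclidean balls satisfy*
$$\{g_i\ge\zeta\}\cap B(0,R)\subset B(x_i,\delta)\subset\{g_i\ge0\}.$$

**Proof of Lemma 6.8:** Let $u_i$ be the gradient of $g_i$, and let $o_i$ be the point of $\{g_i=\zeta/2\}$ closest to the origin. We choose a rational $\delta\ge\max_i2\|u_i\|_2(R+1+\|o_i\|_2)^2/\zeta$. The ball of radius $\delta$ around $o_i+\delta u_i/\|u_i\|_2$ consists of the points with
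$$\|x-o_i\|_2^2\le2\delta\,\big(g_i(x)-\zeta/2\big)/\|u_i\|_2 .$$
It lies in $\{g_i\ge\zeta/2\}$ and contains $\{g_i\ge3\zeta/4\}\cap B(0,R+1)$. Hence any rational $x_i$ within distance $\min\{1,\zeta/(4\|u_i\|_2)\}$ of its center works. ∎

**Lemma 6.9.** *Fix $\epsilon\in(0,1)$. From a test system one can compute in polynomial time $D$, $\delta$, and points $a,b$ such that, for the Euclidean norm, $\rho_D(a,b)\ge(1+\rho)/2$ if the system is $\rho$-open, and $\rho_D(a,b)<(1+s+\epsilon)/2$ if it is $s$-blocked.*

**Proof of Lemma 6.9:** Let $H:=\lceil N/\epsilon\rceil$ and $\eta:=\big(8N(N+1)(H+1)^N\big)^{-1}$. For each test $i$ and each $h\in\{1,\dots,H\}$ we define
$$Q_{ih}(y):=\sum_{v\in S_i}y_v-1+\sum_{v\in T_i}y_vh^v,\qquad y\in\mathbb R^N.$$
Let $\psi(y)$ be the fraction of pairs $(i,h)$ with $|Q_{ih}(y)|\le\eta$, and put $a:=\mathbf 1_{Y_a}$ and $b:=\mathbf 1_{Y_b}$.

As a polynomial in $h$, $Q_{ih}(y)$ has degree at most $N$. If $|Q_{ih}(y)|\le\eta$ for $N+1$ values of $h$, then Lagrange interpolation bounds all its coefficients by $1/(8N)$ in absolute value, so that $Y(y)$ passes test $i$. This shows $\psi(y)\le\mathrm{val}(Y(y))+\epsilon$. By Lemma 6.1 we conclude:
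$$\text{if the system is $s$-blocked, then no path joins $a$ and $b$ in }\{\psi\ge s+\epsilon\}.\tag{4}$$

We apply Lemma 6.8 to the functions $\eta\pm Q_{ih}$ with $\zeta:=\eta$ and $R:=N$. A point can only lie in both balls of a pair if $|Q_{ih}|\le\eta$. Hence $f_D\le(1+\psi)/2$, and (4) gives the second assertion.

On the other hand, each point of $[0,1]^N$ lies in at least one ball of every pair, and in both if $Q_{ih}=0$. If $Y$ and $Y'$ pass test $i$ exactly, then $Q_{ih}$ vanishes on $[\mathbf 1_Y,\mathbf 1_{Y'}]$ for all $h$. This gives the first assertion. ∎

**Proof of Theorems 3.2 and 3.4:** The upper bounds are contained in Lemma 6.2. The conditions for hardness are strict inequalities and force $\rho<1$, so they persist if $\rho$ is slightly increased and $s$ is slightly decreased. This absorbs the errors of order $\epsilon$ in Lemmas 6.7 and 6.9. It also allows us to append $a$ and $b$ to the data, since this changes $f_D$ by at most $2/n$, and $n$ can be increased beforehand by repeating all samples.

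For $p=1$ we now combine Proposition 6.6 with Lemma 6.7. For $p=2$ we apply the proposition to $(2\rho-1,2s-1)$, which requires $s>1/2$, and use Lemma 6.9. The two conditions of the proposition become $s>2\rho-1$ and $s>\rho^2+(1-\rho)^2$, and the latter implies $s>1/2$. ∎

**Proof of Corollaries 3.3 and 3.5:** For $\mu:=\min\{f_D(a),f_D(b)\}$ we have
$$\max\{0,2\mu-1\}\le\rho_D(a,b)\le\mu.$$
Thus $\mu-1/4$ has error at most $1/4$, and $1-\rho_D(a,b)$ lies between $1-\mu$ and $2(1-\mu)$.

With an NP oracle we can find the largest $s^*\in\{0,1/n,\dots,1\}$ that admits an $s^*$-chain with at most $2n$ members. Theorem 3.1 gives $\rho_D(a,b)^2\le s^*\le\rho_D(a,b)$, so $s^*+1/8$ has error at most $1/8$.

An error below $1/4$ would solve $\mathrm{Split}_1(1/2,s)$ for some $s>0$, and an error below $1/8$ would solve it for some $s>1/4$. Finally, $s=\rho^2+(1-\rho)^2$ gives $(1-s)/(1-\rho)=2\rho$. Letting $\rho\to1$ in Theorem 3.4 therefore excludes every factor below $2$. ∎

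**Proof of Theorem 3.6:** By Proposition 6.6 it is PSPACE-hard to distinguish $1/2$-open from $1/3$-blocked systems. We use the notation from the proof of Lemma 6.9 with $\epsilon=1/6$, and attach high peaks to $a$ and $b$.

On $\mathbb R^{N+2}$, with coordinates $(y,u,u')$, consider the functions
$$\eta\big(1-2u\,\mathbf 1_{\{Q_{ih}(a)\ne0\}}-2u'\,\mathbf 1_{\{Q_{ih}(b)\neq0\}}\big)\pm Q_{ih}(y),$$
and let $n_0$ be their number. We add $16n_0$ copies of each of the four functions $u$, $u'$, $u-u'-1$ and $u'-u-1$, and apply Lemma 6.8 with $\zeta:=\eta/2$ and $R:=N+3$. We call the first $n_0$ balls light and the other four heavy. Then
$$G:=65f_D=16\chi+\phi,$$
where $\chi$ counts the heavy balls containing a point and $\phi$ is the fraction of light balls containing it. The last two heavy balls are disjoint, so $G\le49$. The points $\tilde a:=(a,2,\frac18)$ and $\tilde b:=(b,\frac18,2)$ lie in the first two heavy balls, and in the third and fourth one, respectively.

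We claim that $\tilde a$ and $\tilde b$ are connected in $\{G\ge32\frac34\}$ in the open case, but not in the blocked case.

In the open case we move from $\tilde a$ to $(a,\frac18,\frac18)$, follow the polygon through the points $(\mathbf 1_{Y_j},\frac18,\frac18)$, and finish at $\tilde b$. This path stays in the first two heavy balls. Since $Q_{ih}(a)$ and $Q_{ih}(b)$ are integers and $\eta\le1/8$, at each point of the path at least one function of every light pair is at least $\zeta$. For at least half of the pairs both are. Hence $\phi\ge3/4$ along the path.

Conversely, any path from $\tilde a$ to $\tilde b$ in $\{G\ge32\frac34\}$ has a piece that starts at $u-u'=1$, ends at $u-u'=-1$, and satisfies $|u-u'|<1$ in between. On this piece we have $u,u'\ge0$ and $\phi\ge3/4$, including at its ends because the balls are closed. So for at least half of the pairs both functions are non-negative, which gives $\psi(y)\ge1/2$. At the start we have $u\ge1$, so all these pairs satisfy $Q_{ih}(a)=0$, and hence $\psi\ge1/2$ on the segment from $a$ to $y$. The end is treated in the same way with $b$. By (4) the system is not $1/3$-blocked, which proves the claim.

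Now let $e:=131/44$ and $\varepsilon:=e/65$. Then
$$10e<32,\qquad 11e=32\tfrac34,\qquad16e<48,\qquad17e>49 .$$
A point $x$ with $G(x)\ge r+2e$ satisfies $16\chi(x)\ge r$. The heavy balls containing $x$ all contain $\tilde a$ or all contain $\tilde b$, so a segment in $\{G\ge r\}$ joins $x$ to one of these two points. For $j\le14$ it follows that $M(j\varepsilon)=1$ if $\tilde a$ and $\tilde b$ are connected in $\{G\ge je\}$, and $M(j\varepsilon)=2$ otherwise. They are connected for $j\le10$, and we have $M(j\varepsilon)=0$ for $j\ge15$.

In the blocked case the algorithm thus stops at $11\varepsilon$, finds $M(14\varepsilon)=2$, and reports a split. In the open case it stops at $12\varepsilon$ or later, and reports a single cluster. Since PSPACE is closed under complements, the assertion follows. ∎

### 6.4 Proofs for Section 4

**Lemma 6.10.** *Let $B(x,\sigma)\subset L_\rho$, let $C\supset D\cap B(x,\delta+\sigma)$ be compact and convex, and let $c$ be the projection of $x$ onto $C$. Then $B(c,\sigma)\subset L_\rho$.*

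**Proof of Lemma 6.10:** We may assume $c\ne x$ and put $e:=(c-x)/\|c-x\|_2$. We write a vector of norm at most $\sigma$ as $w+\alpha e$ with $w\perp e$. We then compare $y:=c+w+\alpha e$ with $x':=x+w-|\alpha|e$, which lies in $B(x,\sigma)$.

Every $z\in C$ satisfies $\langle z-c,e\rangle\ge0$, and hence
$$|\langle z-y,e\rangle|\le\langle z-c,e\rangle+|\alpha|\le\langle z-x',e\rangle .$$
Since $y-x'$ is parallel to $e$, this gives $\|z-y\|_2\le\|z-x'\|_2$. All samples that contribute to $f_D(x')$ belong to $C$, and therefore $f_D(y)\ge f_D(x')\ge\rho$. ∎

**Proof of Theorem 4.1:** The inclusion is immediate from the definition. Since $L_\rho^{-\sigma}$ is open, two samples $a,b$ in one of its components are joined by a path in it. We cut this path into consecutive arcs $\Gamma_1,\dots,\Gamma_m$ of diameter at most $\sigma$. Let $C_j$ be the convex hull of $D\cap\Gamma_j^{+(\delta+\sigma)}$, which is non-empty because $\rho>0$.

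We replace each $\Gamma_j$ by its projection onto $C_j$. At the common end $z$ of $\Gamma_j$ and $\Gamma_{j+1}$ we insert the projections of $z$ onto $(1-\lambda)C_j+\lambda C_{j+1}$ for $\lambda\in[0,1]$. These depend continuously on $\lambda$, and each of these sets contains $D\cap B(z,\delta+\sigma)$. Since $a\in C_1$ and $b\in C_m$, we obtain a new path from $a$ to $b$. By Lemma 6.10, each of its points $c$ satisfies $B(c,\sigma)\subset L_\rho$.

Moreover, each such $c$ is a convex combination of samples that lie in one ball of radius $3\delta$. The average of $t$ independent draws from this combination has expected squared distance at most $9\delta^2/t\le\sigma^2$ from $c$. Hence some $y\in D_t$ lies in $B(c,\sigma)\subset L_\rho$, which means $c\in L^{(t)}_\rho$. So the new path lies in $L_\rho^{(t)}$. ∎
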